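# A short proof of the Attouch–Cabot–Chbani–Riahi convergence rate for convex inertial gradient dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a convex $C^1$ function on a real Hilbert space, with at least one minimizer. We consider the equation
$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0,$$
where $\gamma\ge0$ is nonincreasing, of class $C^2$, and eventually satisfies $\ddot\gamma\ge2r^2\gamma^3$ for some $0<r\le\frac13$. Attouch, Cabot, Chbani and Riahi proved that $\Phi(x(t))-\min\Phi=\mathcal O\big(e^{-2r\int_{t_0}^t\gamma}\big)$, and that $\|\dot x(t)\|^2$ has the same rate when the trajectory is bounded. We give a short proof, which also removes the boundedness assumption. A change of variables turns the equation into frictionless motion in a potential that is nonincreasing in time, so that its mechanical energy cannot increase. The same computation gives their refinement for $r<\frac13$ and their perturbation theorem.

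## 1. Introduction

In what follows, $\mathcal H$ denotes a real Hilbert space, and $\Phi:\mathcal H\to\mathbb R$ is a convex function of class $C^1$ with $\operatorname{argmin}\Phi\neq\emptyset$. Given a damping coefficient $\gamma:[t_0,+\infty[\to\mathbb R_+$, a solution trajectory is a $C^2$ solution of the inertial gradient system
$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0,\qquad t\ge t_0 .$$
Its global energy $W$ will be estimated in terms of the integrating factor $p$, where
$$W(t)=\Phi(x(t))-\min_{\mathcal H}\Phi+\tfrac12\|\dot x(t)\|^2,\qquad p(t)=e^{\int_{t_0}^t\gamma(s)\,ds}.$$
Note that $p\geq 1$, $\dot p=\gamma p$ and $\dot W=\langle\ddot x+\nabla\Phi(x),\dot x\rangle=-\gamma\|\dot x\|^2$.

### 1.1. Historical background

The model case is $\gamma(t)=\alpha/t$. Su, Boyd and Candès [12] related it to Nesterov's accelerated method, and proved the rate $\mathcal O(t^{-2})$ for the values when $\alpha\ge3$. For $\alpha>3$, the trajectories converge weakly (Attouch–Chbani–Peypouquet–Redont [5]) and the rate improves to $o(t^{-2})$ (May [9]). For $\alpha<3$, the rate $\mathcal O(t^{-2\alpha/3})$ was obtained by Apidopoulos–Aujol–Dossal [1], Attouch–Chbani–Riahi [6] and Aujol–Dossal [7].

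Attouch and Cabot [3] studied general coefficients $\gamma$. The following theorem, which is the main result of [4], also covers the subcritical regime.

**Theorem 1.1** (Attouch, Cabot, Chbani and Riahi [4, Theorem 2.1]). *Let $\gamma\geq0$ be nonincreasing and of class $C^2$. Assume that, for some $r\in\,]0,\frac13]$ and some $t_1\ge t_0$,*
$$(H_{\gamma,r})\qquad \ddot\gamma(t)\ge2r^2\gamma(t)^3\quad\text{for all }t\ge t_1 .$$
*Then $\Phi(x(t))-\min_{\mathcal H}\Phi=\mathcal O(p(t)^{-2r})$ along every solution trajectory, and $\|\dot x(t)\|=\mathcal O(p(t)^{-r})$ along every bounded one.*

The proof in [4] differentiates a Lyapunov function with undetermined coefficients, extracts a system of conditions on them, and reduces this system to $(H_{\gamma,r})$. The only other proof known to us in this generality is that of Attouch–Balhag–Chbani–Riahi [2], who apply the same method to a larger class of equations.

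Boundedness is a real restriction: Morteza [10, 11] recently constructed unbounded trajectories for $\gamma(t)=\alpha/t$ and every $0<\alpha<3$.

### 1.2. Method and contents

Our proof removes the friction by a classical Liouville transformation. The resulting potential is built by sums and products from three nonnegative, nonincreasing functions of time. Their monotonicity comes respectively from the convexity of $\Phi$, from $r\le\frac13$, and from $(H_{\gamma,r})$. This gives the rate of the values, and one integration gives the rate of the velocities.

The closest earlier argument is that of Suh, Roh and Ryu [13]. They derive convergence rates from conservation laws in the dilated coordinates $t^a(x(t)-z)$, and the idea of reading the rate off a mechanical energy in such coordinates is theirs. For $\gamma(t)=3/t$, our estimate of the values is essentially their argument. Time-dependent Lagrangians and Hamiltonians were also used in [8, 14]. Our contribution is to treat every $\gamma$ allowed by Theorem 1.1 in this way, by means of identity (1) below, and to deduce the velocity estimate without boundedness.

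Section 2 contains the complete proof, which uses no result from the literature. The remaining sections give consequences: the case $r<\frac13$ in Section 3, examples in Section 4, and perturbations in Section 5.

## 2. Convergence rate of the energy

The following statement contains Theorem 1.1.

**Theorem 2.1.** *Let $\Phi:\mathcal H\to\mathbb R$ be convex and of class $C^1$, with $\operatorname{argmin}\Phi\ne\emptyset$. Let $\gamma:[t_0,+\infty[\to\mathbb R_+$ be nonincreasing, of class $C^2$, and satisfy $(H_{\gamma,r})$ for some $r\in\,]0,\frac13]$. Then every solution trajectory of $(\mathrm{IGS})_\gamma$, bounded or not, satisfies, as $t\to+\infty$,*
$$\Phi(x(t))-\min_{\mathcal H}\Phi=\mathcal O\Big(e^{-2r\int_{t_0}^t\gamma(s)ds}\Big)\qquad\text{and}\qquad\|\dot x(t)\|=\mathcal O\Big(e^{-r\int_{t_0}^t\gamma(s)ds}\Big).$$

*Proof.* After a translation and the subtraction of a constant, we may assume that $\Phi(0)=\min_{\mathcal H}\Phi=0$. We work on $[t_1,+\infty[$.

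*Step 1: the hypothesis on $\gamma$.* Set $k=-p^{-2r}(\dot\gamma+r\gamma^2)$. Then
$$\dot k=-p^{-2r}\big(\ddot\gamma-2r^2\gamma^3\big)\le0. \tag{1}$$
Since $\gamma$ is nonincreasing, $p(t)^r\ge e^{r(t-t_0)\gamma(t)}\ge r(t-t_0)\gamma(t)$, and so $\gamma p^{-r}\to0$. The nonincreasing function $k$ is bounded below by $-r(\gamma p^{-r})^2$, which tends to zero. Hence $k\ge0$.

*Step 2: a nonincreasing potential.* For $\eta\in\mathcal H$, define
$$U(t,\eta)=p^{3r-1}\Big[\,p^{1-r}\,\Phi\Big(\frac{\eta}{p^{1-r}}\Big)+\frac{1-r}{2}\,k\,p^{3r-1}\|\eta\|^2\Big]. \tag{2}$$
As $\Phi$ is convex and $\Phi(0)=0$, the difference quotient $s\mapsto s\,\Phi(\eta/s)$ is nonincreasing on $]0,+\infty[$. Thus $p^{1-r}\Phi(\eta/p^{1-r})$, $p^{3r-1}$ and $k$ are all nonnegative and nonincreasing in $t$. It follows that $\partial_tU\le0$.

*Step 3: removing the friction.* Set
$$y=p^{1-r}x,\qquad v=p^r\big(\dot x+(1-r)\gamma x\big).$$
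Differentiating $v$ with respect to $t$, and $U$ with respect to $\eta$, we get
$$\begin{aligned}
\dot v&=p^r\big[\ddot x+\gamma\dot x+(1-r)(\dot\gamma+r\gamma^2)x\big]=-p^r\big[\nabla\Phi(x)+(1-r)kp^{2r}x\big],\\
\nabla U(t,y)&=p^{3r-1}\big[\nabla\Phi(x)+(1-r)kp^{2r}x\big].
\end{aligned}$$
Therefore
$$\dot y=p^{1-2r}\,v,\qquad \dot v=-p^{1-2r}\,\nabla U(t,y). \tag{3}$$
By (3), the mechanical energy $E=\frac12\|v\|^2+U(t,y)$ satisfies $\dot E=\partial_tU(t,y)\le0$. Keeping only the first term of (2), we obtain the rate of the values:
$$p^{2r}\Phi(x)\le E\le E(t_1). \tag{4}$$

*Step 4: the velocities.* We have
$$\dot W=-\gamma\|\dot x\|^2=2\gamma\big(\Phi(x)-W\big). \tag{5}$$
Together with (4), this gives $\frac{d}{dt}(p^2W)=2\gamma p^2\Phi(x)\le2E(t_1)\,p^{1-2r}\dot p$. By integration,
$$W(t)\le\frac{p(t_1)^2W(t_1)}{p(t)^2}+\frac{E(t_1)}{(1-r)\,p(t)^{2r}} .$$
Since $p\ge1$ and $\|\dot x\|^2\le2W$, the proof is complete. $\square$

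**Remark 2.1** (Origin of the variables). In the time $\tau$ given by $d\tau=p^{1-2r}dt$, system (3) is Newton's equation $y''+\nabla U=0$. More generally, for any dilation $y=\mu(t)x$, the time change $d\tau=\mu^2p^{-1}dt$ eliminates the friction, and $\Phi$ enters the new potential with the weight $(p/\mu)^2$. Asking for the weight $p^{2r}$ forces $\mu=p^{1-r}$. The formulas for $v$, $k$ and $U$ are then read off the transformed equation.

**Remark 2.2** (Comparison with the original proof). The function $E$ itself is not new. Written in terms of $x$ and $\dot x$, it is the member of the family of [4] that is used in [4, Section 3.2] for an integral estimate. The simplification lies in the proof of its monotonicity, and in the passage to the velocities.

| Task | In [4] | Above |
|---|---|---|
| Monotonicity | Expand the derivative into four terms, tune two unknown functions, and check the signs of the remaining terms | $\dot E=\partial_tU$, whose sign is visible in (2) |
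| Use of $(H_{\gamma,r})$ | Derive $\ddot\gamma+(6r-2)\gamma\dot\gamma+2r(2r-1)\gamma^3\ge0$ and split it into two conditions | Identity (1) |
| Proof of $\dot\gamma+r\gamma^2\le0$ | Show $\gamma\to0$ by contradiction, multiply $(H_{\gamma,r})$ by $\dot\gamma$, integrate, and pass to the limit | Identity (1) again, with $\gamma p^{-r}\to0$ |
| Velocities | Use a bound on $\gamma p^r$ and the boundedness of $x$ | Integrate (5) |

Identity (5) is classical. In [4, Proposition 2.1] it serves to bound $W$ from below.

## 3. Improved decay of the energy: case $0<r<\frac13$

In [4], Propositions 3.1 and 3.2 and Theorem 3.1 rely on two different Lyapunov functions and on an argument from [3]. All three follow from the factor $p^{3r-1}$ in front of (2).

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, suppose that $r<\frac13$. Then every solution trajectory satisfies*
$$\int_{t_0}^{+\infty}\gamma(t)p(t)^{2r}W(t)\,dt<+\infty .$$
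*If in addition $\int_{t_0}^{+\infty}\gamma(t)\,dt=+\infty$, then $W(t)=o\big(p(t)^{-2r}\big)$ as $t\to+\infty$.*

*Proof.* We keep the notation of Section 2. The bracket in (2) is nonincreasing in $t$, so $\partial_tU\le-(1-3r)\gamma U$. Hence
$$\dot E\le-(1-3r)\,\gamma p^{2r}\Phi(x).$$
As $E\ge0$, the function $\gamma p^{2r}\Phi(x)$ is integrable on $[t_1,+\infty[$. By (5), the nonnegative function $w=p^{2r}W$ satisfies
$$\dot w+2(1-r)\gamma w=2\gamma p^{2r}\Phi(x). \tag{6}$$
Integrating (6) shows that $\gamma w$ is integrable, which is the first claim. By (6) again, $\dot w$ is integrable, so $w$ has a finite limit. If $\gamma$ is not integrable, this limit must be zero. $\square$

## 4. Particular cases

### 4.1. Case $\gamma(t)=\frac\alpha t$, $\alpha>0$

Take $t_0>0$. Then $p(t)=(t/t_0)^\alpha$, and $(H_{\gamma,r})$ amounts to $r\alpha\le1$. We apply Theorem 2.1 with $r=\frac13$ when $\alpha\le3$, and Theorem 3.1 with $r=\frac1\alpha$ when $\alpha>3$.

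**Corollary 4.1.** *Let $\Phi$ be convex and of class $C^1$, with $\operatorname{argmin}\Phi\ne\emptyset$. Let $x$ be a solution trajectory of $(\mathrm{IGS})_\gamma$ with $\gamma(t)=\alpha/t$.*

*a) If $0<\alpha\le3$, then $\Phi(x(t))-\min_{\mathcal H}\Phi=\mathcal O(t^{-2\alpha/3})$ and $\|\dot x(t)\|=\mathcal O(t^{-\alpha/3})$.*

*b) If $\alpha>3$, then $W(t)=o(t^{-2})$ and $\int_{t_0}^{+\infty}tW(t)\,dt<+\infty$.*

This is [4, Corollary 4.1] without the boundedness assumption in a). In particular, the velocity estimate holds for the escaping trajectories of [10, 11].

### 4.2. Case $\gamma(t)=\frac1{t(\ln t)^\beta}$, $0<\beta\le1$

Take $t_0>1$. The function $\gamma$ is decreasing, and for $t\ge e$,
$$\ddot\gamma(t)=\frac{2(\ln t)^2+3\beta\ln t+\beta(\beta+1)}{t^3(\ln t)^{\beta+2}}\ge\frac{2}{t^3(\ln t)^\beta}\ge2\gamma(t)^3 .$$
Theorem 2.1 therefore applies with $r=\frac13$. Every solution trajectory satisfies
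$$W(t)=\mathcal O\Big(e^{-\frac{2}{3(1-\beta)}(\ln t)^{1-\beta}}\Big)\quad\text{if }\beta<1,\qquad W(t)=\mathcal O\big((\ln t)^{-2/3}\big)\quad\text{if }\beta=1 .$$

## 5. The perturbed system

Let $g:[t_0,+\infty[\to\mathcal H$ be locally integrable, and consider
$$(\mathrm{IGS})_{\gamma,g}\qquad\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=g(t).$$
A solution trajectory is now a $C^1$ function on $[t_0,+\infty[$, with locally absolutely continuous derivative, that satisfies the equation almost everywhere. The next result contains [4, Theorem 5.1], which concerns the values only.

**Theorem 5.1.** *Let $\Phi$, $\gamma$ and $r$ be as in Theorem 2.1, and assume that $\int_{t_0}^{+\infty}p(t)^r\|g(t)\|\,dt<+\infty$. Then every solution trajectory of $(\mathrm{IGS})_{\gamma,g}$ satisfies $W(t)=\mathcal O\big(p(t)^{-2r}\big)$ as $t\to+\infty$.*

*Proof.* Keep the previous notation and set $m=p^r\|g\|$. The only change in (3) is the additional term $p^rg$ in $\dot v$. Hence, almost everywhere on $[t_1,+\infty[$,
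$$\dot E\le m\|v\|\le m(E+1).$$
Since $m$ is integrable, Gronwall's inequality gives a constant $C$ such that $p^{2r}\Phi(x)\le E\le C$.

The right-hand side of (6) gains the term $p^{2r}\langle g,\dot x\rangle$, which is at most $m\sqrt{2w}\le m(w+1)$. As $2(1-r)\ge1$, we obtain
$$\dot w\le\gamma(2C-w)+m(w+1).$$
The function $u(t)=(w(t)+1)\,e^{-\int_{t_1}^tm(s)ds}$ thus satisfies $\dot u\le\gamma(2C+1-u)$. In other words, $p\,(u-2C-1)$ is nonincreasing. So $u$ is bounded, and therefore so is $w=p^{2r}W$. $\square$
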